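# Near-Optimal Estimation of the Kernel Matrix Spectrum using Sparsely Evaluated Random Features

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines, up to logarithmic factors, how many random feature evaluations are needed to estimate the eigenvalues of a kernel matrix of $n$ data points. The standard estimator evaluates the same $q$ features on every point. Our key idea is to give different points different features, and to multiply independent sparse samples so that their noise creates no bias. With the same $nq$ evaluations, the error drops from $\tilde O(n/\sqrt q)$ to $\tilde O(\sqrt{n/q})$.**

**Technically, for any kernel with bounded random features, $\tilde O(\delta^{-2})$ feature evaluations estimate all eigenvalues within $\delta n$, with no assumption on the data or on eigenvalue gaps. The same number of entries suffices for any positive semidefinite matrix with bounded diagonal, improving on $\tilde O(\delta^{-3})$. Both bounds are near-optimal when $n\gtrsim\delta^{-2}$. For the spectral norm, we design a sparse power iteration that attains relative error $\varepsilon$ with $\tilde O(r^2/\varepsilon^2)$ evaluations and arithmetic operations, where $r=n/\|K\|$. At every effective rank, no non-adaptive feature-based estimator does substantially better in the worst case.**

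***Index Terms*—random feature, kernel matrix, spectral norm, eigenvalue estimation, sublinear algorithm**

## I. Introduction

The eigenvalues of a kernel matrix govern the behavior of kernel learning and kernel PCA [1], [2]. Given data $x_1,\dots,x_n$ and a kernel $k$, let $K(i,j)=k(x_i,x_j)$. Cao, Shafaei, Yang and Lan [3] estimate $\|K\|$ by power iteration on an $n$-by-$q$ matrix of random features [4]. Their method, RFPI, has error $\tilde O(n/\sqrt q)$. They observe that its variance is large, and leave open how to improve the tradeoff between variance and efficiency.

This paper asks for the best possible tradeoff: how accurately can the spectral norm, or the whole spectrum, be estimated from a given number of evaluations?

For error $\delta n$, RFPI uses $\tilde O(n/\delta^2)$ evaluations. Subsampling the data reduces this to $\tilde O(\delta^{-4})$. If kernel entries are available, a random principal submatrix with $\tilde O(\delta^{-2})$ rows determines all eigenvalues [5], [6]. Applying the Nyström method [7] to that submatrix reads $\tilde O(\delta^{-3})$ entries, which is the best bound we know. Column sampling also yields approximate eigenvectors [6], [8].

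We reduce the cost to $\tilde O(\delta^{-2})$ in both settings. This is about what random features need to estimate a *single entry* of $K$ within $\delta$. The intuition is that accuracy requires many points and many features, but not all of their pairs. A sparse sample of the pairs is far from the full matrix in spectral norm. However, the sampling noise is nearly orthogonal to any fixed low-dimensional subspace, and a product of independent samples is unbiased.

We make three contributions. First, we prove the $\tilde O(\delta^{-2})$ bound for all eigenvalues at once. Second, we design a sparse random feature power iteration (SRFPI) for the spectral norm, whose arithmetic cost is proportional to its number of evaluations. Finally, we prove matching lower bounds. The bound for additive error holds for all algorithms, and the bound for each effective rank holds for non-adaptive ones.

Several ingredients have precedents. Entrywise sparsification is due to [9]. Unbiased products are used to estimate spectral moments in [10], [11]. Asymmetric sampling is known to remove eigenvalue bias for incoherent low-rank matrices [12], [13], and fresh features are drawn at each step in [14]. Here we need individual eigenvalues of an arbitrary kernel matrix, which may have full rank and no gaps.

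TABLE I
Notations

| Symbol | Meaning |
|---|---|
| $\mu_i$ | $\lambda_i(K)/n$ in decreasing order, with $\mu_i=0$ for $i>n$ |
| $r$ | effective rank $n/\lVert K\rVert=1/\mu_1$ |
| $\lVert Y\rVert$ | spectral norm of $Y$ |
| $\lvert Y\rvert$ | largest Euclidean norm of a row of a matrix $Y$ |
| $n_+(Y)$ | number of positive eigenvalues of a symmetric $Y$ |
| $C$ | a sufficiently large absolute constant, which may vary |

## II. Kernel Matrix Spectrum Approximation based on Sparse Evaluations

We consider two access models.

- **Model F.** Here $k(x,y)=\mathbb E_w[\phi(x,w)\phi(y,w)]$ with $|\phi|\le1$. We may draw $w$ and evaluate $\phi(x_i,w)$.
- **Model K.** Here $k$ is positive semidefinite with $k(x,x)\le1$. We may evaluate $k(x_i,x_j)$.

For a continuous shift-invariant kernel with $k(x,x)=1$, the Fourier features $\cos(w^Tx+b)$ of [4] represent $k/2$ in Model F. The factor 2 only affects constants. An algorithm is *non-adaptive* if it chooses all its evaluations before seeing any value. Our analysis uses three tools.

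**Lemma II.1** (Bernstein's Inequality, from [15, Theorem 7.3.1])**.** *Let $X_1,\dots,X_m$ be independent zero-mean random matrices with $\|X_j\|\le L$. Suppose $\sum_j\mathbb EX_jX_j^T$ and $\sum_j\mathbb EX_j^TX_j$ have norm at most $v$ and trace at most $Dv$, where $D\ge1$. Then, with probability at least $1-\rho$,*

$$\Big\|\sum_jX_j\Big\|\le C\big(\sqrt{vh}+Lh\big),\qquad h=\ln(2D/\rho).$$

One may always take $D$ to be the larger dimension. Centering a summand at most doubles its norm bound and does not increase its second moments, so we compute with uncentered summands. The next lemma is standard; see, e.g., [16].

**Lemma II.2.** *Let $f$ be a finite-dimensional random vector with $\|f\|\le1$, let $\Sigma=\mathbb Eff^T$, and let $\hat\Sigma$ average $m$ independent copies of $ff^T$. If $z,\gamma\in(0,1]$ and $m\ge C\ln(2/(z\rho))/(z\gamma^2)$, then with probability at least $1-\rho$,*

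$$-\gamma(\Sigma+zI)\preceq\hat\Sigma-\Sigma\preceq\gamma(\Sigma+zI).\tag{1}$$

*Proof.* Put $g=(\Sigma+zI)^{-1/2}f$. Then $\|g\|^2\le1/z$ and $\mathbb Egg^T\preceq I$. Apply Lemma II.1 to the summands $g_jg_j^T/m$ with $L=v=1/(mz)$ and $D=1/z$. □

We use two consequences of (1). It gives $|\lambda_i(\hat\Sigma)-\lambda_i(\Sigma)|\le\gamma(\lambda_i(\Sigma)+z)$ for all $i$. For $\gamma=1/2$, it gives $\Sigma\preceq2\hat\Sigma+zI$.

The third tool is the core of the paper. It turns a crude low-rank approximation into accurate eigenvalue counts.

**Lemma II.3** (Counting Lemma)**.** *Let $0<\eta\le t/2$, and let $A=U\Lambda U^T+R$ be a symmetric $M\times M$ matrix. Here $U$ has orthonormal columns, $\Lambda$ is symmetric, and both are known. Suppose*

$$\|R\|\le t/4,\qquad |U|\le\kappa/\sqrt M,\qquad |R|\le\kappa t/\sqrt M.\tag{2}$$

*Suppose also that $W$ is symmetric, $R-W$ is known, and*

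$$|W(a,b)|\le1/M\ \text{ for all }a,b,\qquad |W|^2\le\nu/M.\tag{3}$$

*Let $N(s)$ count the eigenvalues of $A$ above $s$. Set $J=\lceil\log_2(6t/\eta)\rceil$, $h=\ln(2MJ/\rho)$ and*

$$Q=\Big\lceil Ch\Big(\frac{M\nu}{t^2}+\frac Mt+\frac{\kappa^2\nu}{\eta^2}+\frac{\kappa^2}{\eta}\Big)\Big\rceil.\tag{4}$$

*From $JQ$ uniformly random entries of $A$, one can compute $\hat N$ such that, with probability at least $1-\rho$,*

$$N(s+\eta)\le\hat N(s)\le N(s-\eta)\quad\text{for all }s\in[t,2t].$$

*Proof.* We first express $N$ through a small matrix, as in the theory of finite-rank perturbations [17]. For $s\ge t/2$, define

$$G(s)=U^T(sI-R)^{-1}U\succ0 .$$

Let $V=(sI-R)^{-1/2}U$. Then $A-sI$ is congruent to $V\Lambda V^T-I$, and $V\Lambda V^T$ has the same nonzero eigenvalues as $G(s)^{1/2}\Lambda G(s)^{1/2}$. Hence

$$N(s)=n_+\big(\Lambda-G(s)^{-1}\big).\tag{5}$$

For $t/2\le s<s'\le5t/2$, the resolvent identity gives

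$$G(s)-G(s')=(s'-s)\,U^T(sI-R)^{-1}(s'I-R)^{-1}U\succeq\frac{s'-s}{8t^2}I.$$

It therefore suffices to find a symmetric $\hat G(s)$ with

$$\|\hat G(s)-G(s)\|\le\eta/(8t^2).\tag{6}$$

Indeed, (6) gives $G(s+\eta)\preceq\hat G(s)\preceq G(s-\eta)$. By (5), $\hat N(s)=n_+(\Lambda-\hat G(s)^{-1})$ then satisfies the claim.

Next we study one sparse sample. An entry of $W$ can be computed from the same entry of $A$. Draw $Q$ independent uniform pairs $(a,b)$ and put

$$\tilde W=\frac{M^2}{Q}\sum_{(a,b)}W(a,b)\,e_ae_b^T,\qquad E=\tilde W-W.$$

Then $E$ has mean zero. For fixed matrices $X,Y$ with $M$ rows, Lemma II.1 gives

$$\|E\|\le t/4,\qquad |EY|\le (t/4)\,|Y|,\tag{7}$$

$$\|X^TEY\|\le C\sqrt{\frac{hM\nu}{Q}}\max\big\{\|X\|\,|Y|,\ |X|\,\|Y\|\big\}+\frac{ChM}{Q}|X|\,|Y|.\tag{8}$$

To verify (8), note that each summand has norm at most $(M/Q)|X||Y|$. The first variance matrix is at most

$$\frac{M^2}{Q}\sum_aX_{a:}^TX_{a:}\sum_bW(a,b)^2\|Y_{b:}\|^2\preceq\frac{M\nu}{Q}|Y|^2\,X^TX.$$

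The second is bounded in the same way, since $W$ is symmetric. Taking $X=Y=I$ in (8) and using (4) gives the first part of (7). For row $a$ of $EY$, the summands have norm at most $(M/Q)|Y|$, and their total second moment is at most $(M\nu/Q)|Y|^2$. This gives the second part.

Now take independent samples $E_1,\dots,E_J$ and define

$$Y_0=U,\qquad Y_j=(R+E_j)Y_{j-1}.$$

These matrices are computable because $R+E_j=\tilde W_j+(R-W)$. Apply (7) to each $E_j$ conditionally on the earlier samples. By (2),

$$\|Y_j\|\le\frac t2\|Y_{j-1}\|,\qquad |Y_j|\le\frac{\kappa t}{\sqrt M}\|Y_{j-1}\|+\frac t4|Y_{j-1}|.$$

Induction yields

$$\|Y_j\|\le(t/2)^j,\qquad |Y_j|\le4\kappa(t/2)^j/\sqrt M.\tag{9}$$

The fixed matrices $X_j=R^jU$ also satisfy (9). Expanding the recursion gives

$$U^TY_j-U^TR^jU=\sum_{i=1}^jX_{j-i}^TE_iY_{i-1}.$$

Since $E_i$ is independent of $Y_{i-1}$, (8) and (9) bound each term by

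$$C\Big(\kappa\sqrt{h\nu/Q}+\kappa^2h/Q\Big)(t/2)^{j-1}\le\frac{\eta}{64}(t/2)^{j-1}.$$

We have used Lemma II.1 at most $J(1+M+J)$ times, so the choice of $h$ covers a union bound.

Finally, $G(s)=\sum_{j\ge0}s^{-j-1}U^TR^jU$. Let $\hat G(s)$ be the symmetric part of $\sum_{j=0}^Js^{-j-1}U^TY_j$. For $s\ge t$,

$$\|\hat G(s)-G(s)\|\le\frac{\eta}{64t^2}\sum_{j\ge1}j2^{1-j}+\frac{4^{-J}}{3t}\le\frac{\eta}{8t^2}.$$

This is (6). □

### A. Main Result

**Theorem II.4.** *Let $0<\delta\le1/2$. In either Model F or Model K, a non-adaptive algorithm makes $O(\delta^{-2}\ln^4(1/\delta))$ evaluations and returns $\hat\mu_1,\hat\mu_2,\ldots\in[0,1]$ such that, with probability at least $1-\delta^2$,*

$$|\hat\mu_i-\mu_i|\le\delta\quad\text{for all }i.$$

*Its remaining work is linear algebra on matrices of dimension $\tilde O(\delta^{-2})$.*

*Proof.* It suffices to obtain error $O(\delta)$ and then rescale $\delta$. Put $\ell=\ln(1/\delta)$, and use the lemmas with $\rho=\delta^C$. All sampling is with replacement.

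Call a count $\hat N(y)$ *accurate* if, for every $i$,

$$\mu_i\ge y+C\delta\ \Longrightarrow\ \hat N(y)\ge i\ \Longrightarrow\ \mu_i\ge y-C\delta.$$

Suppose we have accurate counts at all multiples $y$ of $\delta$ in $[4\delta,1]$. Let $\hat\mu_i$ be the largest such $y$ with $\hat N(y)\ge i$, or zero if there is none. Then $|\hat\mu_i-\mu_i|=O(\delta)$.

We treat $y\in[z,2z]$ separately for each of the $O(\ell)$ powers of two $z\in[2\delta,1]$. Set $m=\lceil C\ell z/\delta^2\rceil$, so that Lemma II.2 applies with $\gamma=\delta/z\le1/2$. Each application moves an eigenvalue $\mu$ by at most $\delta(1+\mu/z)$. Thus accurate counts for the sampled matrix remain accurate for $K$, with a larger constant.

*Model K.* Write the kernel as an inner product of vectors of norm at most one. Sample $M=m$ data points, and let $F$ have their vectors, divided by $\sqrt M$, as columns. By Lemma II.2, it suffices to count the eigenvalues of $A=F^TF$. Each entry of $A$ costs one evaluation. Set $t=z$ and $\eta=\delta$.

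Read $\lceil C\ell/t\rceil$ random columns of $A$, and let $\Pi$ project onto the span of the corresponding columns of $F$. The Nyström matrix $B=F^T\Pi F$ is computable from these columns of $A$. Lemma II.2, with $\gamma=1/2$ and $t/8$ in place of $z$, gives

$$\|A-B\|=\|(I-\Pi)FF^T(I-\Pi)\|\le t/8.$$

Let $U\Lambda U^T$ be the part of $B$ with eigenvalues above $t/8$, and let $R=A-U\Lambda U^T$. Then

$$0\preceq R\preceq A,\qquad\|R\|\le t/4,\qquad(t/8)UU^T\preceq A.$$

The diagonal of $A$ is at most $1/M$. Hence $|U|^2\le8/(tM)$, the entries of $R$ are at most $1/M$ in absolute value, and

$$|R|^2\le\|R\|\max_aR(a,a)\le t/(4M).$$

So Lemma II.3 applies with $W=R$, $\nu=t$ and $\kappa=\sqrt{8/t}$. In (4), this gives $Q=O(\ell^2/\delta^2)$.

*Model F.* Sample $m$ data points and $m$ features, and define $\Phi(a,b)=\phi(x_a,w_b)/m$ without evaluating it. Apply Lemma II.2 first to $f=\phi(x,\cdot)$ for a random data point $x$. These functions span a finite-dimensional space. Then apply it to $f=(\phi(x_a,w))_{a\le m}/\sqrt m$ for a random $w$. It follows that we only need to count the squared singular values of $\Phi$.

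Set $M=2m$ and

$$A=\frac12\begin{pmatrix}0&\Phi\\ \Phi^T&0\end{pmatrix},\qquad t=\frac{\sqrt z}{2},\qquad\eta=\frac{\delta}{8t},\qquad\tau=\frac t{20}.$$

The entries of $A$ are at most $1/M$ in absolute value. The threshold $y$ corresponds to $s=\sqrt y/2\in[t,2t]$, and moving $s$ by $\eta$ moves $y$ by $O(\delta)$.

Read $c=\lceil C\ell/\tau^2\rceil$ random columns of $A$, and multiply them by $\sqrt{M/c}$ to form $H$. Lemma II.2 gives

$$A^2\preceq2HH^T+\tau^2I.\tag{10}$$

Let the diagonal matrix $S$ hold the singular values of $H$ above $\tau$. Let $U$ hold their left singular vectors, and put $P=UU^T$. From (10) and $|H|\le M^{-1/2}$,

$$\|(I-P)A\|\le\sqrt3\,\tau,\qquad\|S^{-1}U^TA\|\le\sqrt3,\qquad|US|\le M^{-1/2}.$$

In particular, $|U|\le1/(\tau\sqrt M)$ and $|PA|\le\sqrt{3/M}$.

As in (7), a sample of $O(\ell M/t^2)$ entries gives $\tilde A$ with $\|\tilde A-A\|\le\tau$. Let $\Lambda$ be the symmetric part of $U^T\tilde AU$. Then

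$$R=A-U\Lambda U^T=(A-PAP)+U(U^TAU-\Lambda)U^T.$$

Since $A-PAP=(I-P)A+PA(I-P)$, we obtain

$$\|R\|\le(2\sqrt3+1)\tau\le t/4,\qquad|R|\le|A|+|PA|+\tau|U|\le4/\sqrt M.$$

So Lemma II.3 applies with $W=A$, $\nu=1$ and $\kappa=20/t$. Again $Q=O(\ell^2/\delta^2)$.

In both models, the crude approximation costs $O(\ell^2/\delta^2)$ evaluations, and $J=O(\ell)$. Summing over the $O(\ell)$ scales gives $O(\ell^4/\delta^2)$. No sampled position depends on an observed value. A union bound completes the proof. □

### B. Implications of the Main Result

Theorem II.4 answers the variance question of [3].

**Corollary II.5.** *In Model F, $nq$ evaluations suffice to estimate every eigenvalue of $K$ with mean squared error $\tilde O(n/q)$.*

*Proof.* Take $\delta=C\ln^2(2nq)/\sqrt{nq}$, and output zeros if this exceeds $1/2$. The normalized error is at most $\delta$ with probability $1-\delta^2$, and it is always at most one. So the mean squared error of $n\hat\mu_i$ is $O(\delta^2n^2)$. □

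For comparison, the RFPI estimate has variance $n^2/(2q)$ already when all data points coincide. The gain is thus a factor of $n$, up to logarithms. The variance of RFPI is governed by the number of features, whereas ours is governed by the number of evaluations.

The theorem also applies to matrices that do not come from data.

**Corollary II.6.** *With high probability, $\tilde O(\delta^{-2})$ non-adaptively chosen entries determine each of the following.*

*(a) All eigenvalues of an $n\times n$ positive semidefinite matrix with diagonal at most one, within $\delta n$.*

*(b) All squared singular values of an $n_1\times n_2$ matrix with entries in $[-1,1]$, within $\delta n_1n_2$.*

*Proof.* Part (a) is Model K. Part (b) is Model F, with rows as data points and a uniformly random column as the feature. □

## III. Sparse Random Feature Power Iteration

For the spectral norm, the arithmetic can be made as cheap as the evaluations. SRFPI, shown in Algorithm 1, passes a vector through independent random *layers*. Each layer is a list $\omega_{j,1},\dots,\omega_{j,m}$ of independent samples.

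In Model F, even layers contain uniformly random data points and odd layers contain random features. We write $\psi$ for $\phi$ with its arguments in either order. In Model K, all layers contain data points and $\psi=k$.

---

**Algorithm 1** The SRFPI Algorithm

**Input:** accuracy $\varepsilon\in(0,1/2]$, integer guess $\bar r\ge1$ of the effective rank

1: Set $T=\lceil C\varepsilon^{-1}\ln(2\bar r/\varepsilon)\rceil$, $m=640\,\bar rT$ and $\Delta=2\bar r$

2: Draw layer $0$ and $v_0\sim N(0,I_m)$

**for** $j=1,\dots,T$ **do**

3: Draw layer $j$

4: For each $a\le m$, draw fresh uniform indices $b_1,\dots,b_\Delta\le m$ and set

$$v_j(a)=\frac1\Delta\sum_{s=1}^{\Delta}\psi(\omega_{j,a},\omega_{j-1,b_s})\,v_{j-1}(b_s)$$

**end for**

**Output:** $\hat\mu=(\|v_T\|^2/m)^{1/T}$ in Model F, and $\hat\mu=(\|v_T\|^2/m)^{1/(2T)}$ in Model K

---

**Theorem III.1.** *Let $K\neq0$. SRFPI is non-adaptive and uses $O(\bar r^2\varepsilon^{-2}\ln^2(2\bar r/\varepsilon))$ evaluations and arithmetic operations. With probability at least $4/5$,*

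$$\hat\mu\le(1+\varepsilon)\max\{\mu_1,1/\bar r\},\qquad\text{and}\qquad\hat\mu\ge(1-\varepsilon)\mu_1\ \text{ if }\bar r\ge r.$$

*Proof.* The cost is $O(Tm\Delta)$. Let $S_j$ be the integral operator with kernel $\psi$ from $L^2$ of the distribution of layer $j$ to that of layer $j+1$. All these operators have the same norm $\sigma$. There are unit functions $u_j$ with $S_ju_j=\sigma u_{j+1}$ and $S_j^*u_{j+1}=\sigma u_j$. Put $\nu=\sup_\omega\|\psi(\cdot,\omega)\|_{L^2}^2$ and $\bar\mu=\max\{\mu_1,1/\bar r\}$.

In Model F, $\sigma^2=\mu_1$ and $\nu\le1$; set $\theta=\sqrt{\bar\mu}$. In Model K, $\sigma=\mu_1$ and $\nu=\max_iK^2(i,i)/n\le\mu_1$; set $\theta=\bar\mu$. In both cases,

$$\sigma\le\theta,\qquad\nu\le\bar r\theta^2,\tag{21}$$

and $\theta=\sigma$ if $\bar r\ge r$.

We analyze two starting vectors. The actual start is Gaussian, and for it we put $g_0=0$. The *ideal start* is $v_0(a)=u_0(\omega_{0,a})$, and for it we put $g_0=u_0$. Define

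$$g_{j+1}=\frac1m\sum_{b=1}^m\psi(\cdot,\omega_{j,b})v_j(b),\qquad\alpha_j=\frac{\mathbb E\|v_j\|^2}{m},\qquad\beta_j=\mathbb E\|g_j\|^2.$$

Given all earlier steps, the pairs $(\omega_{j,a},v_j(a))$ are independent and identically distributed. Given also $\omega_{j,a}$, the mean of $v_j(a)$ is $g_j(\omega_{j,a})$. Therefore

$$g_{j+1}=S_jg_j+\xi_j,$$

where $\xi_j$ has conditional mean zero and $\mathbb E\|\xi_j\|^2\le\nu\alpha_j/m$. Step 4 averages $\Delta$ conditionally independent terms, so

$$\beta_{j+1}\le\sigma^2\beta_j+\frac{\nu\alpha_j}{m},\qquad\alpha_{j+1}\le\beta_{j+1}+\frac{\nu\alpha_j}{\Delta}.$$

For both starts, $\alpha_0=1$ and $\beta_0\le1$. Induction using (21) gives, for $j\le T$,

$$\beta_j\le\Big(1+\frac{j}{160T}\Big)\theta^{2j},\qquad\alpha_j\le4\theta^{2j}.\tag{22}$$

By Markov's inequality, the Gaussian start satisfies $\|v_T\|^2/m\le80\theta^{2T}$ with probability at least $0.95$. This proves the upper bound.

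Now suppose $\bar r\ge r$, and use the ideal start. The sequence $\zeta_j=\langle g_j,u_j\rangle/\sigma^j$ is a martingale with $\zeta_0=1$. By (21) and (22),

$$\mathbb E(\zeta_{T+1}-1)^2\le\sum_{j=0}^T\frac{\nu\alpha_j}{m\sigma^{2j+2}}\le\frac{4\bar r(T+1)}{m}\le\frac1{80}.$$

So $\zeta_{T+1}\ge1/2$ with probability at least $0.95$. Since $\|g_{T+1}\|^2\le\nu\|v_T\|^2/m$, this implies $\|v_T\|^2/m\ge\sigma^{2T}/(4\bar r)$. Also, $\|v_0\|^2/m\le20$ with probability at least $0.95$.

Let $\Gamma$ be the random linear map $v_0\mapsto v_T$. It does not depend on which start is used. We have shown that $\|\Gamma\|^2\ge\sigma^{2T}/(80\bar r)$ with probability at least $0.9$.

The Gaussian start is independent of $\Gamma$. As in the usual analysis of random starts [18], its inner product with a top right singular vector of $\Gamma$ is standard normal. Its absolute value exceeds $1/16$ with probability at least $0.95$. On these events,

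$$\|v_T\|^2/m\ge\sigma^{2T}/(20480\,\bar rm).$$

Our choice of $T$ makes $(20480\,\bar rm)^{-1/T}\ge1-\varepsilon$. The total failure probability is at most $1/5$. □

**Corollary III.2.** *Without knowing $r$, one can estimate $\|K\|$ within a factor $1\pm\varepsilon$ using $\tilde O(r^2/\varepsilon^2)$ evaluations and arithmetic operations, with probability at least $0.9$.*

*Proof.* For $j=0,1,\dots$, take the median $\hat\mu$ of $\lceil C\ln(j+2)\rceil$ runs with $\bar r=2^j$. Stop once $\hat\mu\ge2/\bar r$, and return $n\hat\mu$. With probability at least $0.9$, all medians satisfy Theorem III.1. Its upper bound shows that stopping implies $\bar r>r$, so the output is accurate. Its lower bound forces a stop once $\bar r\ge4r$. □

Each sampled point interacts with only $O(r)$ features on average, however small $\varepsilon$ is. Higher accuracy comes from using more points and more features in total.

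## IV. Lower Bounds

### A. Additive Error

**Theorem IV.1.** *Suppose there are points $x,y$ with $k(x,x)=k(y,y)=1$ and $|k(x,y)|\le1/2$. Let $\delta\le1/100$ and $n\ge25\delta^{-2}$. Any algorithm that estimates $\mu_1$ within $\delta$ on every data set, with probability $2/3$, must access $\Omega(\delta^{-2})$ data points.*

*Proof.* Put $c=k(x,y)$. If a fraction $p$ of the data equals $x$ and the rest equals $y$, then

$$\mu_1=\tfrac12\Big(1+\sqrt{c^2+(1-c^2)(2p-1)^2}\Big).$$

For $p\ge0.7$, its derivative in $p$ is at least $0.3$.

Draw the points independently, choosing $x$ with probability either $3/4$ or $3/4+10\delta$. With probability at least $0.99$, the realized fraction is within $\delta$ of its mean. The two resulting ranges of $\mu_1$ are more than $2\delta$ apart. The algorithm therefore distinguishes two coins whose biases differ by $10\delta$. This requires $\Omega(\delta^{-2})$ samples, and adaptivity does not help because the points are independent and identically distributed. □

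An evaluation accesses at most two points. So Theorem II.4 is near-optimal in both models, even for the spectral norm of a Gaussian kernel matrix.

### B. Relative Error at Every Effective Rank

On $\mathbb R^d$, consider the shift-invariant kernel

$$k(x,y)=\frac1d\sum_{l=1}^d\cos(x_l-y_l).$$

Each of its Fourier features depends on one coordinate of the data point.

**Theorem IV.2.** *Let $d\ge2$, $\varepsilon\le1/10$, and let $n$ be sufficiently large. Suppose a non-adaptive algorithm estimates $\|K\|$ within a factor $1\pm\varepsilon$, with probability $2/3$, on every data set with $d/2\le r\le d$. Then it needs $\Omega(d^2/\varepsilon^2)$ Fourier feature evaluations.*

*Proof.* We use the second moment method for spiked models; see, e.g., [19]. Take data in $\{0,\pi\}^d$, and let $\Xi$ be the $n\times d$ sign matrix of the cosines of their coordinates. Then $K=\Xi\Xi^T/d$, and each evaluation reveals at most one entry of $\Xi$.

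Under $P_0$, the entries of $\Xi$ are independent uniform signs. Under $P_1$, first draw uniform sign vectors $\xi\in\{\pm1\}^n$ and $\chi\in\{\pm1\}^d$. Then draw the entries independently with means $\beta\xi_i\chi_l$, where $\beta^2=6\varepsilon/(d-1)$.

As $n\to\infty$, $\|\Xi^T\Xi/n\|$ tends in probability to $1$ under $P_0$ and to $1+6\varepsilon$ under $P_1$. It is always at least one. Thus $d/2\le r\le d$ with probability tending to one, and the algorithm distinguishes the two laws with advantage $1/3-o(1)$.

Fix the algorithm's randomness, and let the zero-one matrix $H$ mark its at most $Q$ queried entries. Let $\mathcal L$ be the likelihood ratio of these entries. Products of independent uniform signs are uniform signs, so

$$\mathbb E_0\mathcal L^2=\mathbb E\prod_{H(i,l)=1}(1+\beta^2\xi_i\chi_l)\le\mathbb E\,e^{\beta^2\xi^TH\chi}.$$

Since $\cosh u\le e^{u^2/2}$, replacing $\xi$ and then $\chi$ by standard Gaussian vectors can only increase the right side. For $\beta^4Q<1$, this gives

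$$\mathbb E_0\mathcal L^2\le\det(I-\beta^4H^TH)^{-1/2}\le(1-\beta^4Q)^{-1/2},$$

where we used $\operatorname{tr}H^TH\le Q$. If $\beta^4Q\le1/10$, the total variation distance is at most $\frac12\sqrt{\mathbb E_0\mathcal L^2-1}<1/8$, a contradiction. Hence $Q\ge(d-1)^2/(360\varepsilon^2)$. □

SRFPI with $\bar r=2d$ is non-adaptive and matches this bound up to logarithmic factors.

## V. Conclusion and Future Work

This paper shows that $\tilde O(\delta^{-2})$ evaluations of bounded random features, or of a bounded positive semidefinite kernel, determine the entire spectrum within $\delta n$. This is near-optimal for $n\gtrsim\delta^{-2}$. At the evaluation budget of RFPI, it lowers the worst-case mean squared error by a factor of about $n$. For the spectral norm, SRFPI attains relative error $\varepsilon$ with $\tilde O(r^2/\varepsilon^2)$ evaluations and operations.

Two questions remain. Theorem IV.2 covers only non-adaptive algorithms, and we have not shown that its dependence on $r$ survives adaptivity. For the full spectrum, we optimize the evaluations but not the arithmetic. It would also be interesting to combine SRFPI with density estimation methods [20], [21]. These exploit the geometry of particular nonnegative kernels and are faster when $r$ is close to $n$, but they depend more steeply on the accuracy.
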